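# A direct proof of the central limit theorem for Azadkia–Chatterjee's coefficient with infinite dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hörmann and Strenger (2024) have shown that the self-normalized Azadkia–Chatterjee statistic is asymptotically normal under independence, for covariates in a metric space, if the maximal degree of the nearest neighbor graph is $o_P(n^{1/4})$. We give a short proof which requires no approximation of the ranks. The statistic is a sum of indicators involving at most three responses each, and a count of these indicators verifies the conditions of the martingale central limit theorem. The argument allows maximal degrees of order $o_P(n^{1/2})$. We also give a short proof of a sharper form of their theorem on the growth of the maximal degree.

## 1 Introduction

Let $Y$ be a real response with continuous distribution function $F$, and let $X$ be a covariate with values in a metric space. The coefficient

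$$
T(X,Y)=6\int \operatorname{Var}\big(P(Y\ge t\mid X)\big)\,dF(t)
$$

ranges from $0$, under independence, to $1$, when $Y$ is a function of $X$. For scalar $X$ it was studied by Dette et al. (2013) and Chatterjee (2021). Azadkia and Chatterjee (2021) have proposed an estimator for multivariate $X$, built from the ranks of the responses and the nearest neighbor graph of the covariates.

Asymptotic normality of this estimator was obtained by Deb et al. (2020) and Shi et al. (2024) under independence, and by Lin and Han (2022) under dependence. These results use the fact that nearest neighbor graphs in $\mathbb R^p$ have bounded degrees, or assume a comparable bound. Hörmann and Strenger (2024) show that for functional data the maximal degree can grow polynomially. Their main limit theorem (Theorem 3 there) allows for such growth, up to the order $o_P(n^{1/4})$.

All of these proofs first remove the ranks and then apply a normal approximation for locally dependent variables. In the first three papers the ranks are removed by a Hájek representation, a device already used by Angus (1995) for the oscillation of a permutation. Hörmann and Strenger (2024) use a strong approximation of the empirical process by Brownian bridges. They combine it with a theorem of Rinott (1994) and finally eliminate the contribution of the bridge by deconvolution. Alternatively, one may view the estimator as a double-indexed permutation statistic. General error bounds for such statistics have been derived by Stein's method, with considerably longer proofs; see Zhao et al. (1997) and Barbour and Chen (2005).

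The purpose of this article is to show that the ranks need not be removed. We apply the martingale central limit theorem to the estimator itself, and no other limit theorem is used. The ingredients are known. The representation of the estimator by indicators appears in Lin and Han (2022, Section 1.2), where it leads to their Hájek representation. Controlling a function of independent variables through its first and second order differences is an idea found in Chatterjee (2008) and, for Doob martingales, in Isaev and McKay (2018). Our observation is that together they reduce the problem to counting, even if the degrees are large.

The article proceeds as follows. Section 2 recalls the estimator and its normalization. Section 3 states the limit theorem and a companion result on the growth of the maximal degree. Section 4 contains the proofs.

## 2 The estimator for $T(X,Y)$

We need only one distributional condition.

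**Assumption 1.** $F$ is continuous.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Denote by $N(i)\ne i$ the index of the nearest neighbor of $X_i$. Ties, if any, are broken without reference to the responses. Let $\mathcal G_n$ be the directed graph with edges $i\to N(i)$, and let $R_i$ be the rank of $Y_i$. With $a\wedge b=\min\{a,b\}$, the estimator is

$$
\widehat T_n=\frac{6S_n}{n^2}-2,\qquad\text{where}\qquad S_n=\sum_{i=1}^n R_i\wedge R_{N(i)} .
$$

Its normalization involves the quantities

$$
L_{k,n}=|\{i\colon N(i)=k\}|,\qquad L_n=\max_k L_{k,n},\qquad \Lambda_n=\sum_{k=1}^n L_{k,n}^2,\qquad f_n=|\{i\colon N(N(i))=i\}|.
$$

The integers $L_{k,n}$ add up to $n$, and hence $L_n\ge1$ and $\Lambda_n\ge n$. Following Hörmann and Strenger (2024), we set

$$
W_n=\frac{W_{n,0}v_0+W_{n,1}v_1+W_{n,2}v_2}{n}, \tag{1}
$$

where

$$
W_{n,2}=n+f_n,\qquad W_{n,1}=n+\Lambda_n-2f_n,\qquad W_{n,0}=n^2-W_{n,1}-W_{n,2},
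$$

and

$$
v_0=-\frac{4(n+1)}{45n^2},\qquad v_1=\frac{(n+1)(4n-17)}{180n^2},\qquad v_2=\frac{(n+1)(n-2)}{18n^2}.
$$

We have cancelled a common factor $(n-1)(n-2)$ in their expression for $v_1$.

## 3 Main results

Our condition on the graph says that no single vertex dominates $\Lambda_n$.

**Assumption 2.** $L_n^2/\Lambda_n\to0$ in probability.

**Theorem 1.** *Suppose that $X$ and $Y$ are independent and that Assumptions 1 and 2 are satisfied. Then, with $W_n$ given by (1),*

$$
\sqrt{\frac{n}{36\,W_n}}\;\widehat T_n\ \xrightarrow{\ d\ }\ N(0,1),\qquad n\to\infty .
$$

**Remark 1.** Since $\Lambda_n\ge n$, Assumption 2 holds whenever $L_n=o_P(n^{1/2})$. Thus Theorem 1 contains Theorem 3 of Hörmann and Strenger (2024), which has the same conclusion and requires $L_n=o_P(n^{1/4})$, Assumption 1 and two further continuity conditions.

**Remark 2.** No geometry enters the proof. It applies to any random map $N$ without fixed points which is independent of the responses.

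To see what is gained by the weaker condition, we return to the example of Hörmann and Strenger (2024). Let $\Sigma$ be a symmetric, positive semidefinite trace-class operator on $L^2([0,1])$ of infinite rank. Denote its positive eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$, their sum by $\tau$, and corresponding orthonormal eigenfunctions by $e_1,e_2,\ldots$. Set

$$
X=A\,e_K, \tag{2}
$$

where $A$ and $K$ are independent, $A$ has a continuous distribution with mean $0$ and variance $\tau$, and $P(K=k)=p_k:=\lambda_k/\tau$. Then $EX=0$ and $E\langle X,v\rangle X=\sum_k\lambda_k\langle e_k,v\rangle e_k$, so $X$ has covariance operator $\Sigma$.

**Theorem 2.** *For a random sample from the model (2) the following statements hold.*

*(i) If $\lambda_k=o\big(\sum_{j\ge k}\lambda_j\big)$, then $L_n\to\infty$ in probability.*

*(ii) Let $\lambda_k=\ell(k)k^{-a}$ with $\ell$ slowly varying. If $a>1$, then $\log L_n/\log n\to1/a$ in probability. If $a=1$, then $P(L_n\ge c\,n\ell(n))\to1$ for some $c>0$.*

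**Remark 3.** Theorem 2 of Hörmann and Strenger (2024) consists of (i) and of the bounds

$$
L_n=\omega_P\big(h_1(n)\,n^{1/(2a-1)}\big),\qquad L_n=o_P\big(h_2(n)\,n^{2/(2a-1)}\big)
$$

for some slowly varying $h_1,h_2$. Here $\omega_P$ means that the ratio diverges in probability. Both bounds follow from (ii). For $a>1$ take $h_1=h_2=1$, since $1/(2a-1)<1/a<2/(2a-1)$. For $a=1$ take $h_1(n)=\ell(n)/\log n$ and $h_2=1$, and use $L_n\le n$.

In the model (2), Theorem 1 therefore applies for every $a>2$, whereas the condition $L_n=o_P(n^{1/4})$ fails for $a<4$.

## 4 Proofs

### 4.1 Proof of Theorem 1

The variables $U_i=F(Y_i)$ are i.i.d. uniform on $[0,1]$ and independent of $\mathcal G_n$. Almost surely they are distinct and have ranks $R_i$. Hence

$$
S_n=\sum_{i=1}^n\sum_{l=1}^n 1\{U_l\le U_i\wedge U_{N(i)}\}. \tag{3}
$$

We will reveal $U_1,\ldots,U_n$ one at a time and use the martingale central limit theorem in the following standard form.

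**Lemma 1** (McLeish, 1974, Theorem 2.3). *For each $n$, let $\xi_{n,1},\ldots,\xi_{n,n}$ be martingale differences. If $E\max_k\xi_{n,k}^2\to0$ and $\sum_k\xi_{n,k}^2\to1$ in probability, then $\sum_k\xi_{n,k}\xrightarrow{d}N(0,1)$.*

Both conditions will come from the next lemma.

**Lemma 2.** *Let $U_1,\ldots,U_n$ be independent. Let $S$ be a finite sum of $[0,1]$-valued terms, each of which is a function of at most three of these variables. Suppose that $U_k$ occurs in at most $m_k$ terms, and put $m=\max_km_k$. Then the differences*

$$
D_k=E(S\mid U_1,\ldots,U_k)-E(S\mid U_1,\ldots,U_{k-1})
$$

*satisfy*

$$
|D_k|\le m_k\qquad\text{and}\qquad \operatorname{Var}\Big(\sum_{k=1}^nD_k^2\Big)\le144\,m^2\sum_{k=1}^nm_k^2 .
$$

*Proof.* By independence, we may compute all conditional expectations by integrating out the remaining variables. Suppose that, for each $j$, a bounded function $g(U_1,\ldots,U_n)$ changes by at most $c_j$ when $U_j$ alone is altered. Then its $j$th martingale difference is bounded by $c_j$, and orthogonality of these differences gives the familiar bound

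$$
\operatorname{Var}(g)\le\sum_{j=1}^nc_j^2. \tag{4}
$$

The choice $g=S$ shows that $|D_k|\le m_k$.

Let $m_{jk}$ be the number of terms containing both $U_j$ and $U_k$, where $j=k$ is allowed. Since a term contains at most three variables, $\sum_km_{jk}\le3m_j$. The contribution of a single term to $D_k$ lies in $[-1,1]$. It vanishes unless the term contains $U_k$, and it does not depend on $U_j$ unless the term contains $U_j$. Thus altering $U_j$ changes $D_k$ by at most $2m_{jk}$, and it changes $\sum_kD_k^2$ by at most

$$
\sum_{k=1}^n2m\cdot2m_{jk}\le12\,m\,m_j .
$$

Now apply (4) to $g=\sum_kD_k^2$. ∎

It remains to identify $W_n$ as a variance and to bound it from below. The variance formula is due to Hörmann and Strenger (2024). We derive it here, using their grouping of the covariances.

**Lemma 3.** *For $n\ge6$ we have*

$$
E(S_n\mid\mathcal G_n)=\frac{n(n+1)}3\qquad\text{and}\qquad\sigma_n^2:=\operatorname{Var}(S_n\mid\mathcal G_n)=n^3W_n\ge\frac{n^2\Lambda_n}{180}.
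$$

*Proof.* For a nonempty index set $I$, write $R_I=\min_{i\in I}R_i$ and $U_I=\min_{i\in I}U_i$. Then $U_I$ is the order statistic $U_{(R_I)}$. The uniform order statistics are independent of the ranks and satisfy

$$
EU_{(a)}=\frac a{n+1},\qquad EU_{(a)}U_{(b)}=\frac{ab+(a\wedge b)}{(n+1)(n+2)}.
$$

Conditioning on the ranks therefore yields

$$
ER_I=(n+1)EU_I=\frac{n+1}{|I|+1},\qquad ER_IR_J+ER_{I\cup J}=(n+1)(n+2)\,EU_IU_J .
$$

Let $|I|=|J|=2$ and $|I\cap J|=r$. For $r=0,1,2$, the value of $EU_IU_J$ is $1/9$, $\int_0^1(u-u^2/2)^2du=2/15$ and $1/6$, respectively. In each case

$$
\operatorname{Cov}(R_I,R_J)=(n+1)\Big[(n+2)\,EU_IU_J-\frac1{5-r}-\frac{n+1}9\Big]=n^2v_r .
$$

Now fix $\mathcal G_n$ and put $I_i=\{i,N(i)\}$, so that $S_n=\sum_iR_{I_i}$. The formula for the mean is immediate. There are $n+f_n=W_{n,2}$ ordered pairs $(i,j)$ with $I_i=I_j$. The index $k$ belongs to $I_i$ for $L_{k,n}+1$ values of $i$, and so

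$$
\sum_{i,j}|I_i\cap I_j|=\sum_k(L_{k,n}+1)^2=\Lambda_n+3n .
$$

Hence $\Lambda_n+3n-2W_{n,2}=W_{n,1}$ pairs have exactly one common index, and the other $W_{n,0}$ pairs have none. Adding up the covariances, we obtain

$$
\sigma_n^2=n^3W_n=\frac{n+1}{180}\Big[(4n-1)\Lambda_n+2(n-1)f_n-(2n+5)n\Big].
$$

As $\Lambda_n\ge n\ge6$, the bracket is at least $(2n-6)\Lambda_n\ge n\Lambda_n$. ∎

*Proof of Theorem 1.* Let $n\ge6$ and condition on $\mathcal G_n$. A term of (3) contains $U_k$ only if $l=k$, $i=k$ or $N(i)=k$. Thus Lemma 2 applies to $S_n$ with $m_k=n(L_{k,n}+2)$, and

$$
m\le3nL_n,\qquad\sum_km_k^2=n^2(\Lambda_n+8n)\le9n^2\Lambda_n .
$$

Set $\xi_{n,k}=D_k/\sigma_n$. Since $\sigma_n$ is a function of $\mathcal G_n$, these are martingale differences with respect to the $\sigma$-algebras generated by $\mathcal G_n,U_1,\ldots,U_k$. By orthogonality, $E(\sum_k\xi_{n,k}^2\mid\mathcal G_n)=1$. Lemmas 2 and 3 now give, with an absolute constant $C$,

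$$
\max_k\xi_{n,k}^2\le\frac{m^2}{\sigma_n^2}\le C\,\frac{L_n^2}{\Lambda_n}
$$

and

$$
E\Big[\Big(\sum_k\xi_{n,k}^2-1\Big)^2\,\Big|\,\mathcal G_n\Big]\le\frac{144\,m^2\sum_km_k^2}{\sigma_n^4}\le C\,\frac{L_n^2}{\Lambda_n}.
$$

The ratio $L_n^2/\Lambda_n$ is at most $1$, so its expectation tends to zero by Assumption 2. Taking expectations in the last two displays verifies the conditions of Lemma 1. Finally,

$$
\sqrt{\frac n{36\,W_n}}\;\widehat T_n=\frac{S_n-n^2/3}{\sigma_n}=\sum_{k=1}^n\xi_{n,k}+\frac n{3\sigma_n},
$$

and the last term is at most $\sqrt{20/n}$ by Lemma 3. ∎

### 4.2 Proof of Theorem 2

As in Hörmann and Strenger (2024), we relate $L_n$ to the way in which the sample occupies the axes $\mathbb Re_k$. This is the infinite urn scheme of Karlin (1967), and two moments suffice for our purpose. Define

$$
k_n=|\{k\colon p_k>1/n\}|\qquad\text{and}\qquad\mu_n=n\sum_{k>k_n}p_k .
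$$

Note that $k_n\le n$ and $k_n\to\infty$.

**Lemma 4.** *We have $EL_n\le2(k_n+\mu_n)$. If $\mu_n\to\infty$, then $P(L_n\ge\mu_n/3)\to1$.*

*Proof.* Write $X_i=A_ie_{K_i}$. Almost surely the $|A_i|$ are distinct and nonzero. Fix $X_j$ and an axis, and let $z\in\{0,X_j\}$ be the projection of $X_j$ onto this axis. Suppose that two other sample points lie on the axis on the same side of $z$. The outer one is closer to the inner one than to $z$, and hence it is closer to the inner one than to $X_j$. So at most two points per occupied axis have $X_j$ as their nearest neighbor. This gives

$$
EL_n\le2\sum_k\min\{1,np_k\}=2(k_n+\mu_n).
$$

If $X_i$ is alone on its axis, then $\|X_i-X_j\|^2=A_i^2+A_j^2$ for all $j\ne i$. Its nearest neighbor is then the sample point of smallest norm, unless $X_i$ is that point. Thus $L_n\ge M_n-1$, where $M_n$ counts the axes with index $k>k_n$ that carry exactly one point. Such an axis is counted with probability

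$$
q_k=np_k(1-p_k)^{n-1}\ge np_k/e .
$$

Two different axes with indices $k,l>k_n$ are both counted with probability

$$
n(n-1)p_kp_l(1-p_k-p_l)^{n-2}\le\frac{n-1}n\cdot\frac{q_kq_l}{(1-p_k)(1-p_l)}\le\frac n{n-1}\,q_kq_l .
$$

It follows that $EM_n\ge\mu_n/e$ and $\operatorname{Var}(M_n)\le EM_n+(EM_n)^2/(n-1)$. If $\mu_n\to\infty$, Chebyshev's inequality shows that $M_n/EM_n\to1$ in probability. The second claim follows because $e<3$. ∎

*Proof of Theorem 2.* (i) Since $n>1/p_{k_n}$, we have $\mu_n\ge\sum_{k>k_n}p_k/p_{k_n}\to\infty$, and Lemma 4 applies.

(ii) Let $a>1$. From $p_k=k^{-a+o(1)}$ and $p_{k_n+1}\le1/n<p_{k_n}$ we obtain

$$
k_n=n^{1/a+o(1)}\qquad\text{and}\qquad\mu_n=n\,k_n^{1-a+o(1)}=n^{1/a+o(1)}.
$$

Lemma 4 and Markov's inequality yield the assertion. For $a=1$ we use $k_n\le n$ to get

$$
\mu_n\ge n\sum_{n<k\le2n}p_k\ge n^2p_{2n}\sim\frac{n\ell(n)}{2\tau}\to\infty,
$$

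and apply Lemma 4 once more. ∎
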